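\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thesection}{\Roman{section}}

\def\mR{\mathbb{R}} \def\mC{\mathbb{C}} \def\bE{\mathbf{E}} \def\bk{\mathbf{k}}
\def\rT{\mathrm{T}} \def\re{\mathrm{e}} \def\rd{\mathrm{d}} \def\sa{\mathsf{a}}
\def\Re{\operatorname{Re}} \def\Im{\operatorname{Im}}
\def\rank{\operatorname{rank}} \def\im{\operatorname{im}}
\def\fH{\mathfrak{H}} \def\fF{\mathfrak{F}} \def\fD{\mathfrak{D}} \def\fE{\mathfrak{E}}
\def\cG{\mathcal{G}} \def\cH{\mathcal{H}} \def\cI{\mathcal{I}} \def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}} \def\cL{\mathcal{L}} \def\cV{\mathcal{V}} \def\cW{\mathcal{W}}
\def\cY{\mathcal{Y}} \def\ups{\upsilon} \def\Ups{\Upsilon} \def\ox{\otimes}

\title{\bf Finite Quadratic-Exponential Cost Forces Affine Feedback for a Class of Imperfectly Observed Linear Quantum Stochastic Systems}
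\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies risk-sensitive control of a linear quantum stochastic plant by arbitrary causal measurement-based feedback on a bounded time interval. The plant has a Gaussian initial state and vacuum input fields, and the cost is the quadratic-exponential functional $\bE\re^{\theta Q}$. Under three rank conditions on the plant and weighting matrices, we prove that a square integrable control has finite cost for some $\theta>0$ if and only if it is an affine function of the observations. For every other control, $\bE\exp(Q^\alpha)=+\infty$ for all $\alpha>\frac23$. The conditions hold, for example, for the standard regulator with one homodyne detector of efficiency less than one, a surjective noise matrix, an injective control matrix and a nonzero observation matrix. They exclude perfect detection of all output channels. Under these conditions, no nonlinear controller improves on affine ones for any $\theta>0$. If, in addition, the control weight is positive definite and $\theta$ is small, then an optimal control exists, is unique and is linear.
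\end{abstract}

\section{INTRODUCTION}

Classical risk-sensitive control rests on a structural theorem: for a linear Gaussian plant with an exponential-of-quadratic cost, a linear controller is optimal among all causal controllers \cite{J73,W81,BV85}. The proofs use the factorization of the exponential cost over successive time intervals.

Linear quantum plants are modelled by quantum stochastic differential equations (QSDEs) \cite{HP84,P92}, and their variables at different times do not commute. Time ordering of the exponential restores the factorization, and with it dynamic programming \cite{J04,J05}. The quadratic-exponential functional (QEF) instead applies the ordinary exponential to the integral quadratic cost $Q$. It gives bounds on the tail distribution of $Q$ \cite{VPJ17} and on worst-case costs under relative entropy uncertainty \cite{VPJ18}, but it does not factorize.

The quantum Karhunen-Loeve (QKL) expansion was introduced in \cite{VPJ19} in order to compute the QEF, with a view to minimizing it over controllers. This approach has led to determinant, frequency-domain and state-space formulas \cite{VPJ21,VP23}. It has also led to first-order optimality conditions for measurement-based \cite{VJP20} and coherent \cite{VP25} controllers. In these works, the closed loop is linear by assumption. To our knowledge, it has not been determined whether nonlinear feedback can achieve a smaller QEF.

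We answer this question for the plant, measurement and cost of \cite{VJP20} on a finite horizon, subject to the rank conditions (C1)--(C3) of Section~\ref{sec:hid}. Roughly, they require that enough of the noise escapes detection, that the measurement acts back on the penalized variables, and that the control affects these variables. Under these conditions, \emph{every admissible control which is not affine has infinite QEF for every $\theta>0$}. Admissibility means only causality and square integrability. Affine controllers therefore suffice, as in the classical theory, although for a different reason. The result also exposes a fragility of the criterion, since saturating or quantizing a random actuator signal makes the cost infinite. Classically, all bounded controls have finite cost for small $\theta$, because $Q\leqslant 2Q^0+\mathrm{const}$, where $Q^0$ is the uncontrolled cost. This inequality remains true for operators, but the exponential is not operator monotone.

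The proof starts from an expansion of $Q$ as a sum of squares of noncommuting coefficients, in the manner of \cite{VPJ19,VPJ21}. Under nonlinear feedback, this sum is a magnetic Schr\"odinger operator over the Wiener space of observations, with the control as its vector potential. We show that an exponential moment of $Q$ makes the parallel transport of this potential an entire function of finite order, and hence makes its curvature polynomial. Causality then allows the control to be recovered from the curvature.

Hadamard factorization is a classical tool in characterizations of Gaussianity, as in Hudson's theorem \cite{H74}; see \cite{Z26} for a recent instance. A related phenomenon is discussed in \cite{S97}, where it is argued that the short-time expansion of a Schr\"odinger propagator diverges for nonquadratic potentials, apart from exceptional cases. No results of these three works are used below.

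The rest of the paper has the following structure. Section~\ref{sec:sys} describes the closed-loop system and its cost. Section~\ref{sec:hid} constructs annihilation operators which commute with the observations. Section~\ref{sec:mom} uses them to estimate powers of the expansion coefficients. Section~\ref{sec:ent} provides the complex analytic part of the argument. Section~\ref{sec:main} proves the main theorem and applies it to inefficient detection. Section~\ref{sec:opt} treats the optimal control problem, and Section~\ref{sec:conc} lists what remains open.

\section{LINEAR QUANTUM PLANTS WITH NONLINEAR FEEDBACK}
\label{sec:sys}

Fix a horizon $T>0$ and write $L^2(\mC^k):=L^2([0,T],\mC^k)$. Transposes of operators refer to the \emph{bilinear} form $(f,g):=\int_0^Tf^\rT g\,\rd t$. A \emph{Volterra operator} is a Hilbert-Schmidt integral operator whose kernel $k(t,s)$ vanishes for $s>t$. The identity plus a Volterra operator has an inverse of the same form.

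Let $W$ be an $m$-dimensional quantum Wiener process in the vacuum state. Its Ito matrix is $\Omega:=I_m+iJ$, where $J$ is real antisymmetric and $J^2=-I_m$, so that $\ker\Omega=\im\overline\Omega$ has dimension $m/2$. As in \cite{VJP20}, the $n$ plant variables $X$, the $r$ observations $Z$ and the $d$ controls $U$ are related by
\begin{equation}
\label{plant}
\rd X=(AX+EU)\rd t+B\rd W,\qquad \rd Z=CX\rd t+D\rd W,\qquad Z(0)=0.
\end{equation}
Here, $[X,X^\rT]=2i\Theta$ with a nonsingular antisymmetric $\Theta$. All the matrices are real and satisfy
\begin{equation}
\label{PR}
A\Theta+\Theta A^\rT+BJB^\rT=0,\qquad \Theta C^\rT+BJD^\rT=0,\qquad D\Omega D^\rT=I_r.
\end{equation}
The last equality combines $DJD^\rT=0$ with a normalization of $Z$. The initial plant state is zero-mean Gaussian and independent of the fields.

Let $X^0$, $Z^0$ solve (\ref{plant}) with $U=0$. By (\ref{PR}), the process $Z^0$ is self-commuting, and
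\begin{equation}
\label{XZ}
[X^0(s),\rd Z^0(t)^\rT]=
\begin{cases}
0,&t<s,\\
2i\Theta\re^{(t-s)A^\rT}C^\rT\rd t,&t>s.
\end{cases}
\end{equation}
The law of $Z^0$ is that of the output of the corresponding classical linear system. Its Kalman innovation $\omega$ is therefore a standard Wiener process in $\mR^r$ with the same filtration. We denote the law of $\omega$ by $\mu$ and its multiple Wiener-Ito integrals by $\cI_q$ \cite{N06}, so that $\cI_1(g)=\int_0^Tg^\rT\rd\omega$. Adding $g\rd t$ to $\rd Z^0$ adds $(\cW g)\rd t$ to $\rd\omega$, where $\cW$ is the identity plus a real Volterra operator.

A control is \emph{admissible} if it is an $\mR^d$-valued process, progressively measurable in the filtration of $\omega$, with $\|U\|^2:=\bE\int_0^T|U|^2\rd t<+\infty$. Since
$$
X=X^0+X^U,\qquad \rd Z=\rd Z^0+CX^U\rd t,\qquad X^U(t):=\int_0^t\re^{(t-s)A}EU(s)\rd s,
$$
this class includes every causal feedback of $Z$ for which the closed loop has a strong solution with finite control energy. An admissible control is \emph{affine} if
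\begin{equation}
\label{aff}
U(t)=u_0(t)+\int_0^tu_1(t,s)\rd\omega(s)
\end{equation}
with deterministic square integrable $u_0$, $u_1$, and \emph{linear} if also $u_0=0$. Solving a Volterra equation shows that the same classes are obtained with $\rd Z$ in place of $\rd\omega$.

The penalized process is specified by $S\in\mR^{\nu\times n}$ and $K\in\mR^{\nu\times d}$ as
\begin{equation}
\label{V}
V:=SX+KU=SX^0+\cG U,\qquad \cG U:=KU+SX^U.
\end{equation}
In order to define $Q=\int_0^TV^\rT V\rd t$ for all admissible controls, we purify the initial state by finitely many auxiliary modes. The underlying space $\fH$ is then a symmetric Fock space with vacuum $\ups$, and $X^0$, $Z^0$ are linear in the annihilation and creation operators $\sa$, $\sa^\dagger$. The commuting variables $\cI_1(g)$ generate a subspace of the one-particle space. Splitting it off and using the Wiener-Ito-Segal isomorphism \cite{P92} gives
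$$
\fH=L^2(\mu)\ox\fF,
$$
where $\fF$ is the Fock space over the orthogonal complement. We call the particles of $\fF$ \emph{hidden}.

Let $\omega+h$ stand for the path $\omega+\int_0^\cdot h\,\rd t$, and let $\partial_h$ be the derivative in this direction, extended complex linearly in $h$. The annihilation and creation operators on $L^2(\mu)$ are $\partial_g$ and $\cI_1(g)-\partial_g$. Hence, any complex linear combination $L^0$ of the fields has the form
\begin{equation}
\label{split}
L^0=\partial_h+\cI_1(g)+R,\qquad [L^0,\rd\omega]=h\,\rd t,
\end{equation}
where $R$ is the sum of a creation operator and an annihilation operator on $\fF$. The control acts on $L^2(\mu)$ by multiplication.

Let $\fD$ be the span of the products $\varphi(\cI_1(g_1),\ldots,\cI_1(g_k))\ox\chi$. Here, the $g_j$ are real, $\varphi$ is smooth and bounded along with its derivatives, and $\chi\in\fF$ is a finite-particle vector. For a real orthonormal basis $(e_k)$ of $L^2(\mR^\nu)$, the coefficients $V_k:=\int_0^Te_k^\rT V\rd t$ are symmetric on $\fD$. Therefore, the map $\fD\ni\psi\mapsto(V_k\psi)\in\ell^2(\fH)$ has a closure $\overline V$, and we let
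\begin{equation}
\label{Q}
Q:=\overline V^\dagger\overline V,\qquad \Xi_\theta(U):=\bE\re^{\theta Q}\in[1,+\infty],\qquad\theta>0.
\end{equation}
Thus $Q$ is the sum $\sum_kV_k^2$ in the sense of forms, and it does not depend on the basis. Expectations of functions of $Q$ are integrals over its spectral measure in the state $\ups$.

\begin{lem}
\label{lem:aff}
There is a constant $\kappa$ such that, for every affine control,
\begin{equation}
\label{affbound}
\|Q^j\ups\|\leqslant\kappa^j(1+\|U\|)^{2j}j!,\qquad j=0,1,2,\ldots.
\end{equation}
The same bound holds for complex $u_0$, $u_1$, with $Q:=\sum_kV_k^2$ on finite-particle vectors.
\end{lem}

\begin{proof}
We have $V_k=\xi_k+\sa^\dagger(y_k)+\sa(y_k')$ with scalars $\xi_k$, and the sum $\sum_k(|\xi_k|^2+\|y_k\|^2+\|y_k'\|^2)$ is bounded by a multiple of $(1+\|U\|)^2$. If $\psi$ has at most $j$ particles, then
\begin{equation}
\label{number}
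\sum_k\|V_k^2\psi\|\leqslant3\sum_k\big(|\xi_k|^2+(j+2)(\|y_k\|^2+\|y_k'\|^2)\big)\|\psi\|.
\end{equation}
Iteration gives (\ref{affbound}). For real $U$, the operator (\ref{Q}) does act on finite-particle vectors as $\sum_kV_k^2$, because $\fD$ is a core for the square root of the number operator, relative to which $V$ is bounded.
\end{proof}

\section{ANNIHILATION OPERATORS COMMUTING WITH THE OBSERVATIONS}
\label{sec:hid}

Since $D\overline\Omega D^\rT=I_r$, the space $\ker\Omega\cap\ker D$ has dimension $m/2-r$. Let the columns of a complex matrix $\Phi$ form a basis of it, and put $P:=SB\Phi$. We will use the following conditions, which do not depend on the choice of $\Phi$.
\begin{itemize}
\item[(C1)] $\rank[\Re P\ \ \Im P]=\rank S$.
\item[(C2)] There is a smallest integer $\ell\geqslant0$ with $CA^\ell\Theta S^\rT\ne0$, and $\Gamma:=CA^\ell\Theta S^\rT P$ has rank $r$.
\item[(C3)] The rational matrix $S^\rT(K+S(zI_n-A)^{-1}E)$ has rank $d$ for some $z\in\mC$.
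\end{itemize}
Condition (C2) requires $m\geqslant4r$. Theorem~\ref{th:eta} below and the discussion after it verify the conditions for an inefficient detector.

With any $v\in L^2(\mC^{m/2-r})$, we associate functions $x$, $w$, $b$ and an operator $c$ by
\begin{equation}
\label{xw}
\dot x=Ax+Bw,\quad x(0)=0,\quad w=\Phi v-\overline\Omega D^\rT Cx,\quad b:=Sx,\quad c:=\frac12\int_0^Tw^\rT\rd W.
\end{equation}
Then $\Omega w=0$, which implies $c\ups=0$ and $[c,\rd W]=-iJw\,\rd t=w\,\rd t$. Consequently,
$$
[c,X^0]=x,\qquad[c,\rd Z^0]=(Cx+Dw)\rd t=0.
$$
Thus $c$ is an annihilation operator on $\fF$. It commutes with every admissible control, and hence
\begin{equation}
\label{cV}
[c,V_k]=b_k:=(e_k,b).
\end{equation}
We also consider the coefficient of $V$ along $b$. By (\ref{XZ}), (\ref{V}) and (\ref{split}), it is given by
\begin{equation}
\label{L}
L:=\sum_kb_kV_k=\partial_h+\beta+R,\qquad\beta:=\cI_1(g_v)+(b,\cG U)\in L^2(\mu),
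\end{equation}
where $g_v\in L^2(\mC^r)$ and
$$
h=-2i\,\cW\int_0^\cdot C\re^{(\cdot-s)A}\Theta S^\rT b(s)\rd s.
$$
All these objects depend linearly and continuously on $v$. We write $b(v)$, $h(v)$, $\beta_v$ when this dependence matters.

Let $\cJ f:=\int_0^\cdot f\rd t$. Under (C2),
\begin{equation}
\label{bh}
b(v)=(P+\cV_1)\cJ v,\qquad h(v)=-2i\,\cW\cJ^{\ell+1}(\Gamma+\cV_2)\cJ v,
\end{equation}
where $\cV_1$, $\cV_2$ are causal convolutions with bounded kernels. The operator $\Gamma+\cV_2$ commutes with $\cJ$. It is surjective, because its product with a right inverse of $\Gamma$ is the identity plus a Volterra operator. The range of $h$ is therefore $\cW\cJ^{\ell+2}L^2(\mC^r)$, which is dense and invariant under complex conjugation. It follows that the real subspace $\cY:=\{v:\ h(v)\text{ is real}\}$ satisfies
\begin{equation}
\label{dense}
\cY+i\cY=L^2(\mC^{m/2-r}),\qquad\cH:=h(\cY)\ \text{ is dense in }L^2(\mR^r).
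\end{equation}

The next lemma is the point at which causality is used.

\begin{lem}
\label{lem:volt}
Suppose (C1)--(C3) hold, and a real Volterra operator $\cK:L^2(\mC^r)\to L^2(\mC^d)$ satisfies
\begin{equation}
\label{sym}
(b(v'),\cG\cK h(v))=(b(v),\cG\cK h(v'))
\end{equation}
for all $v$, $v'$. Then $\cK=0$.
\end{lem}

\begin{proof}
Let $\Pi_S$ be the orthogonal projection onto $\im S$. Then $\cL:=\Pi_S\cG\cK\cW\cJ^{\ell+1}$ is a real Volterra operator. Since $\Pi_Sb=b$ and $\cJ$ has dense range, (\ref{bh}) and (\ref{sym}) show that $(P+\cV_1)^\rT\cL(\Gamma+\cV_2)$ equals its transpose.

Multiply this operator on both sides by the operator $M_\lambda$ of multiplication by $\re^{\lambda t}$. The result is the symmetric operator
$$
(P+\cV_{1,\lambda})^\rT\cL_\lambda(\Gamma+\cV_{2,\lambda}),\qquad\cL_\lambda:=M_\lambda\cL M_\lambda,\quad\cV_{k,\lambda}:=M_\lambda^{-1}\cV_kM_\lambda.
$$
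The kernel of $\cV_{k,\lambda}$ is that of $\cV_k$ multiplied by $\re^{-\lambda(t-s)}$, so that $\|\cV_{k,\lambda}\|=O(1/\lambda)$ as $\lambda\to+\infty$. The Volterra operator $P^\rT\cL_\lambda\Gamma$ and its transpose have kernels with disjoint supports. Therefore,
\begin{equation}
\label{HS}
\sqrt2\,\|P^\rT\cL_\lambda\Gamma\|_{\rm HS}=\|P^\rT\cL_\lambda\Gamma-(P^\rT\cL_\lambda\Gamma)^\rT\|_{\rm HS}\leqslant O(1/\lambda)\|\cL_\lambda\|_{\rm HS}.
\end{equation}

Now let $\Lambda$ be a real $(\nu\times r)$-matrix with columns in $\im S$. If $P^\rT\Lambda\Gamma=0$, then $P^\rT\Lambda=0$ by (C2), and hence $\Lambda=0$ by (C1). Thus $|\Lambda|\leqslant\mathrm{const}\,|P^\rT\Lambda\Gamma|$ for all such matrices. Applying this to the kernel of $\cL_\lambda$ and taking $\lambda$ large in (\ref{HS}) gives $\cL=0$. Since $\cW\cJ^{\ell+1}$ has dense range, we obtain $S^\rT\cG\cK=0$.

By (C3), the transfer function of $S^\rT\cG$ has a rational left inverse, which becomes proper after multiplication by a suitable power $z^{-k}$. Hence $S^\rT\cG u=0$ on $[0,T]$ implies $\cJ^ku=0$, that is, $u=0$. Therefore $\cK=0$.
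\end{proof}

\section{ESTIMATES FOR POWERS OF THE COEFFICIENTS}
\label{sec:mom}

In this section, $U$ is an admissible control such that
\begin{equation}
\label{alpha}
\bE\exp(Q^\alpha)<+\infty\quad\text{for some }\alpha\in(\tfrac23,1),\qquad\text{and}\qquad\rho:=\Big(\frac32-\frac1\alpha\Big)^{-1}\in(2,+\infty).
\end{equation}
The symbol $\kappa$ denotes constants which do not depend on $j$ or $v$ and may change from line to line.

\begin{lem}
\label{lem:mom}
Under (\ref{alpha}), there are functions $f_j=f_j(v)\in L^2(\mu)$, each a homogeneous polynomial of degree $j$ in $v$, such that
\begin{equation}
\label{fj}
f_0=1,\qquad f_{j+1}=(\partial_h+\beta)f_j,\qquad\frac{\|f_j\|}{j!}\leqslant\kappa^{j+1}\|v\|^jj^{-j/\rho}.
\end{equation}
The derivative is understood weakly, against the cylindrical functions which appear in $\fD$.
\end{lem}

\begin{proof}
\emph{Weak commutation relations.} Let $\fD'\supset\fH$ be the algebraic antidual of $\fD$. Let $\fH_{\rm fin}$ consist of the vectors with a bounded number of hidden particles. For $\psi\in\fH_{\rm fin}$, define $V_k\psi\in\fD'$ by $\langle\chi,V_k\psi\rangle:=\langle V_k\chi,\psi\rangle$, and put
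$$
\fE:=\{\psi\in\fH_{\rm fin}:\ (V_k\psi)\in\ell^2(\fH)\}.
$$
Each $V_k$ changes the number of hidden particles by at most one. For $\psi\in\fE$, the series $L\psi:=\sum_kb_kV_k\psi\in\fH_{\rm fin}$ and $Q\psi:=\sum_kV_kV_k\psi\in\fD'$ are therefore well defined. The latter agrees with (\ref{Q}) when $\psi$ is in the domain of $Q$.

The operator $c^\dagger$ preserves $\fD$, so that $c$ acts on $\fD'$ by duality. By (\ref{cV}), we have $cV_k=V_kc+b_k$ on $\fH_{\rm fin}$. Since $c$ is bounded on vectors with at most a given number of hidden particles, it preserves $\fE$. On $\fE$, we obtain
$$
cQ=Qc+2L,\qquad cL=Lc+\sigma,\qquad\sigma:=(b,b).
$$
Hence, for $z\in\mC$ and $\psi\in\fE$,
\begin{equation}
\label{shift}
\re^{zc}Q\psi=(Q+2zL+\sigma z^2)\re^{zc}\psi,
\end{equation}
where the exponential series terminate.

\emph{Powers of $L$.} By (\ref{alpha}), the vectors $\psi_j:=Q^j\ups$ are defined for all $j$, and
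\begin{equation}
\label{psij}
\|\psi_j\|^2\leqslant\bE\exp(Q^\alpha)\,\sup_{\lambda\geqslant0}\lambda^{2j}\re^{-\lambda^\alpha},\qquad\text{so that}\qquad\frac{\|\psi_j\|}{j!}\leqslant\kappa^{j+1}j^{j(1/\alpha-1)}.
\end{equation}
By induction, $\psi_j$ has at most $2j$ hidden particles and belongs to $\fE$. Consider the polynomials
$$
\phi_j(z):=\sum_{k=0}^j\binom jk(-\sigma z^2)^k\re^{zc}\psi_{j-k},
$$
whose coefficients are in $\fE$. From (\ref{shift}), we have $\phi_0=\ups$ and $\phi_{j+1}=(Q+2zL)\phi_j$. Thus $\phi_j$ has degree at most $j$, and its coefficient of $z^j$ is $(2L)^j\ups$. In particular, $L^j\ups\in\fE$, and
\begin{equation}
\label{key}
\frac{(2L)^j\ups}{j!}=\sum_{0\leqslant k\leqslant j/2}\frac{(-\sigma)^k}{k!}\,\frac{c^{j-2k}}{(j-2k)!}\,\frac{\psi_{j-k}}{(j-k)!}.
\end{equation}
Here $|\sigma|\leqslant\kappa\|v\|^2$, and the norm of $c$ on vectors with at most $2j$ hidden particles does not exceed $\kappa\|v\|\sqrt j$. The inequality $1/k!\leqslant\re^jj^{-k}$ gives
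$$
\frac{j^{(j-2k)/2}}{k!\,(j-2k)!}\leqslant\re^{2j}j^{-j/2}.
$$
Together with (\ref{psij}) and (\ref{key}), this yields
\begin{equation}
\label{Lj}
\frac{\|L^j\ups\|}{j!}\leqslant\kappa^{j+1}\|v\|^jj^{j(1/\alpha-3/2)}=\kappa^{j+1}\|v\|^jj^{-j/\rho}.
\end{equation}

\emph{Removal of the hidden field.} The operator $L-R=\partial_h+\beta$, regarded as a map from $\fH_{\rm fin}$ to $\fD'$, acts on the first tensor factor. It therefore commutes with $R$ and with the projection onto the vacuum of $\fF$. Let $f_j$ be this projection of
$$
\sum_{k=0}^j\binom jk(-R)^kL^{j-k}\ups.
$$
Then $f_{j+1}=(L-R)f_j$, and (\ref{key}) shows that $f_j$ is a homogeneous polynomial of degree $j$ in $v$. Since $L^{j-k}\ups$ has at most $j-k$ hidden particles,
$$
\|R^kL^{j-k}\ups\|\leqslant(\kappa\|v\|\sqrt j)^k\|L^{j-k}\ups\|.
$$
The bound in (\ref{fj}) now follows from (\ref{Lj}), since $j^{k/2}/k!\leqslant\re^jj^{-k/\rho}$ and $(j-k)^{-(j-k)}\leqslant\re^jj^{-(j-k)}$.
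\end{proof}

\section{ENTIRE FUNCTIONS AND POLYNOMIAL CURVATURE}
\label{sec:ent}

The generating function of the sequence (\ref{fj}) describes parallel transport along straight lines in the Wiener space.

\begin{lem}
\label{lem:ent}
Suppose (\ref{alpha}) holds, and $v_1,\ldots,v_N\in\cY$ are such that the functions $h_k:=h(v_k)$ are orthonormal. For $z\in\mC^N$, put $v_z:=\sum_kz_kv_k$. Then
$$
F(z;\omega):=\sum_{j=0}^{+\infty}\frac{f_j(v_z)(\omega)}{j!}
$$
is almost surely an entire function of $z$ of order at most $\rho$, with $F(0;\omega)=1$. For almost all $\omega$ and almost all $z\in\mR^N$,
\begin{equation}
\label{radial}
z^\rT\nabla F(z;\omega)=F(z;\omega)\sum_{k=1}^Nz_k\beta_{v_k}(\omega+h(v_z)).
\end{equation}
\end{lem}

\begin{proof}
Write $F=\sum_\bk F_\bk z^\bk$ using multi-indices. By (\ref{fj}) and the Cauchy inequalities, $\|F_\bk\|\leqslant\kappa^{|\bk|+1}|\bk|^{-|\bk|/\rho}$. Hence $Y:=\sum_\bk(2\kappa)^{-|\bk|}|\bk|^{|\bk|/\rho}|F_\bk|$ belongs to $L^2(\mu)$, and
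\begin{equation}
\label{Y}
|F_\bk|\leqslant Y\,(2\kappa)^{|\bk|}|\bk|^{-|\bk|/\rho}.
\end{equation}
This proves the assertion on the order.

Fix a real $z\ne0$, let $v=v_z$, and disintegrate $\mu$ along the lines $t\mapsto\omega+th$, where $h=h(v)$. On almost every line, $Y$, $\beta$ and all the $f_j$ are locally square integrable, and $f_j'=f_{j+1}-\beta f_j$ in the sense of distributions. Thus the $f_j$ have locally absolutely continuous versions. The function $\phi(t):=\exp\int_0^t\beta(\omega+sh)\rd s$ satisfies $(\phi f_j)'=\phi f_{j+1}$, so that it is smooth and $\phi^{(j)}=\phi f_j$. By (\ref{Y}) and the integral form of the remainder, its Taylor series about any point converges to it on the whole line. Therefore, for almost all $\omega$,
$$
F(tz;\omega)=\exp\int_0^t\beta(\omega+sh)\rd s,\qquad t\in\mR.
$$
Differentiation in $t$ and Fubini's theorem in polar coordinates give (\ref{radial}).
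\end{proof}

The function $F$ may have complex zeros, so that Hadamard's theorem does not directly make $\ln F$ a polynomial. The following deterministic lemma shows that the zeros do not contribute to the curvature.

\begin{lem}
\label{lem:curv}
Let $\beta=(\beta_k)\in L^2_{\rm loc}(\mR^N,\mC^N)$. Suppose that, for almost every $p\in\mR^N$, there is an entire function $F_p$ on $\mC^N$ of order at most $\rho$ such that
\begin{equation}
\label{Fp}
F_p(p)=1,\qquad(x-p)^\rT\nabla F_p(x)=F_p(x)\,(x-p)^\rT\beta(x)\quad\text{for almost all }x\in\mR^N.
\end{equation}
Then the distributions $\partial_j\beta_k-\partial_k\beta_j$ are polynomials of degree at most $\rho-1$.
\end{lem}

\begin{proof}
Call a point $p$ good if such an $F_p$ exists, and fix affinely independent good points $p_0,\ldots,p_N$. The real zeros of a nonzero entire function form a null set. Subtracting the relations
\begin{equation}
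\label{mero}
(x-p)^\rT\beta=(x-p)^\rT\nabla F_p/F_p
\end{equation}
for $p=p_0$ and $p=p_k$ shows that each $(p_k-p_0)^\rT\beta$ agrees almost everywhere with a meromorphic function on $\mC^N$. Hence so does $\beta$. By the identity theorem, (\ref{mero}) then holds on $\mC^N$ for every good $p$. Call a good point \emph{regular} if none of $F_{p_0},\ldots,F_{p_N}$ vanishes at it. Almost all real points are regular.

We claim that the functions $F_p$ with regular $p$ have the same zero divisor. Let $\Sigma=\{\gamma=0\}$ be a connected local piece of a complex hypersurface, with $\nabla\gamma\ne0$. Let $k_p$ be the order of vanishing of $F_p$ along $\Sigma$. By (\ref{mero}), the function $\gamma\beta$ has a meromorphic restriction to $\Sigma$, and
$$
(x-p)^\rT(\gamma\beta-k_p\nabla\gamma)=0\quad\text{on }\Sigma
$$
for every good $p$. The good points cannot be covered by countably many hyperplanes. Therefore, $k_p$ takes a common value $k_*$ at some $N+1$ affinely independent good points. This implies $\gamma\beta=k_*\nabla\gamma$ on $\Sigma$, whence
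\begin{equation}
\label{mult}
(k_p-k_*)(x-p)^\rT\nabla\gamma=0\quad\text{on }\Sigma\quad\text{for every good }p.
\end{equation}

Suppose $k_p\ne k_*$. Then the vector field $x-p$ is tangent to $\Sigma$, so that $\Sigma$ contains an open piece of a complex line through $p$. Any entire function which vanishes on $\Sigma$ must then vanish at $p$. Since $F_p(p)=1$, it follows that $k_p=0$, and hence $k_*>0$. On the other hand, the vectors $x-p_0,\ldots,x-p_N$ span $\mC^N$, so that (\ref{mult}) gives $k_{p_j}=k_*>0$ for some $j$. Then $F_{p_j}$ vanishes on $\Sigma$, and hence at $p$. Thus $p$ is not regular, which proves the claim.

Fix a regular point $p_*$ and put $G:=F_{p_*}$. For every regular $p$, the claim gives $F_p=\re^{\varphi_p}G$ with an entire $\varphi_p$. On each complex line through $p_*$, the functions $F_p$ and $G$ are nonzero, have order at most $\rho$ and have the same zeros. By Hadamard's factorization theorem, $\varphi_p$ is a polynomial of degree at most $\rho$ on each such line, and therefore on $\mC^N$. Now (\ref{mero}) becomes
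$$
(x-p)^\rT(\beta-\nabla G/G)=(x-p)^\rT\nabla\varphi_p.
$$
Subtracting these relations for affinely independent regular points shows that $\beta-\nabla G/G$ is a polynomial of degree at most $\rho$.

It remains to check that the form $\rd G/G$ is closed as a distribution on $\mR^N$, including at the real zeros of $G$. This form is locally square integrable, because $\beta$ is. It is the $L^2_{\rm loc}$-limit of the smooth forms $\overline G\,\rd G/(|G|^2+\epsilon)$ as $\epsilon\to0+$. Their exterior derivatives
$$
\frac{\epsilon\,\rd\overline G\wedge\rd G}{(|G|^2+\epsilon)^2}
$$
tend to zero almost everywhere and are dominated by a multiple of $|\nabla G/G|^2$. Hence they tend to zero in $L^1_{\rm loc}$, as required.
\end{proof}

\section{CONTROLS WITH FINITE QUADRATIC-EXPONENTIAL COST}
\label{sec:main}

\begin{thm}
\label{th:main}
Suppose the system (\ref{plant}), (\ref{PR}), (\ref{V}) has vacuum input fields and a zero-mean Gaussian initial state, and satisfies (C1)--(C3). Then, for any $T>0$ and any admissible control $U$, the following are equivalent:
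\begin{itemize}
\item[(a)] $U$ is affine;
\item[(b)] $\Xi_\theta(U)<+\infty$ for some $\theta>0$;
\item[(c)] $\bE\exp(Q^\alpha)<+\infty$ for some $\alpha>\frac23$.
\end{itemize}
\end{thm}

\begin{proof}
Lemma~\ref{lem:aff} shows that (a) implies (b), and (b) implies (c) for any $\alpha\in(\frac23,1)$. Suppose (c) holds, with $\alpha<1$ without loss of generality.

Consider the chaos expansion $U(t)=\sum_{q\geqslant0}\cI_q(u_q(t;\cdot))$ with symmetric kernels. Since $U$ is adapted, $u_q(t;s_1,\ldots,s_q)$ vanishes unless all $s_k\leqslant t$. For $q\geqslant2$ and $g\in\cH$, the formula
$$
(\cK_{q,g}h)(t):=(u_q(t;\cdot),h\ox g^{\ox(q-1)})
$$
therefore defines a real Volterra operator. If $\cK_{q,g}=0$ for all $g\in\cH$, then $u_q=0$ by (\ref{dense}) and polarization. By (\ref{L}), the $q$th chaos kernel $\beta_{v,q}$ of $\beta_v$ satisfies
\begin{equation}
\label{betaq}
(\beta_{v,q},h\ox g^{\ox(q-1)})=(b(v),\cG\cK_{q,g}h),\qquad q\geqslant2.
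\end{equation}

\emph{Step 1: $u_q=0$ for $q>\rho$.} Let $g\in\cH$, and let $v,v'\in\cY$ be such that $h(v)$, $h(v')$ are linearly independent. Choose $v_1,\ldots,v_N\in\cY$, with $N=2$ or $3$, so that the $h_k=h(v_k)$ are orthonormal, $v_1,v_2$ have the same real span as $v,v'$, and $g$ is in the span of the $h_k$. Write $\omega=\omega'+\sum_kp_kh_k$, where the coordinates $p_k:=\cI_1(h_k)$ form a standard normal vector $p$, independent of $\omega'$. By Lemma~\ref{lem:ent}, for almost every $\omega'$, the functions
$$
\beta_k(x):=\beta_{v_k}\Big(\omega'+\sum_jx_jh_j\Big),\qquad F_p(x):=F\Big(x-p;\ \omega'+\sum_jp_jh_j\Big)
$$
satisfy the hypotheses of Lemma~\ref{lem:curv}. Since $q-1>\rho-1$, it follows that
$$
\partial_g^{q-1}(\partial_{h_1}\beta_{v_2}-\partial_{h_2}\beta_{v_1})=0
$$
as a distribution in $p$.

We pair this identity with the Gaussian density of $p$. The pairing is justified by a cutoff, since the $\beta_k$ are square integrable with respect to that density. For any $\xi\in L^2(\mu)$ with chaos kernels $\xi_q$, Gaussian integration by parts and averaging over $\omega'$ turn $\partial_g^{q-1}\partial_{h_k}\xi$ into
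$$
\bE\big(\xi\,\cI_q(h_k\ox g^{\ox(q-1)})\big)=q!\,(\xi_q,h_k\ox g^{\ox(q-1)}).
$$
In view of (\ref{betaq}), the operator $\cK_{q,g}$ thus satisfies (\ref{sym}) for the pair $v_1,v_2$, and hence for $v,v'$. The independence restriction is removed by continuity. Complex bilinearity and (\ref{dense}) then extend (\ref{sym}) to all $v,v'$. Lemma~\ref{lem:volt} gives $\cK_{q,g}=0$, so that $u_q=0$.

\emph{Step 2: the degree of $U$ is at most one.} Suppose the largest $q$ with $u_q\ne0$ satisfies $q\geqslant2$. Fix any $v$. The variable $\beta=\beta_v$ has a finite chaos expansion, so that the recursion (\ref{fj}) can be solved explicitly:
$$
\sum_{j=0}^{+\infty}\frac{z^jf_j}{j!}=\re^{\zeta},\qquad\zeta:=\sum_{j=0}^q\frac{z^{j+1}}{(j+1)!}\,\partial_h^j\beta,\qquad z\in\mC.
$$
The series on the left converges in $L^2(\mu)$ by (\ref{fj}). Hence $\bE\re^{\Re\zeta}<+\infty$ for every $z\in\mC$. The variable $\zeta$ has degree at most $q$, and its $q$th kernel is $z\beta_{v,q}$. For real $g$, the Cameron-Martin formula and Jensen's inequality yield
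$$
\ln\bE\re^{\Re\zeta}\geqslant\bE\Re\zeta(\omega+tg)-\frac{t^2}2\|g\|^2=t^q\Re\big(z(\beta_{v,q},g^{\ox q})\big)-\frac{t^2}2\|g\|^2+O(t^{q-1})
$$
as $t\to+\infty$. If $(\beta_{v,q},g^{\ox q})\ne0$, we can choose $z$ so that $\Re(z(\beta_{v,q},g^{\ox q}))>\|g\|^2$. The right-hand side is then unbounded, which is impossible. Thus $\beta_{v,q}=0$ for all $v$.

By (\ref{betaq}), both sides of (\ref{sym}) now vanish for $\cK=\cK_{q,g}$. Lemma~\ref{lem:volt} gives $u_q=0$, a contradiction. Therefore $U$ has the form (\ref{aff}).
\end{proof}

Under the conditions of Theorem~\ref{th:main}, the distribution of $Q$ for any admissible control which is not affine satisfies
$$
\limsup_{\lambda\to+\infty}\lambda^{-\alpha}\ln\mathbf P(Q>\lambda)=0\qquad\text{for all }\alpha>\tfrac23.
$$
Indeed, a negative upper limit would imply (c) with a slightly smaller exponent. Hence no exponential tail bound of the kind obtained in \cite{VPJ17} can hold for such a closed loop.

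We now consider homodyne detection with efficiency $\eta\in(0,1)$. In this model, $W$ splits into two independent groups of channels with Ito matrices $\Omega_1$, $\Omega_2$. The second group enters through the loss ports of the detectors, so that
\begin{equation}
\label{eta}
B=[B_1\ \ 0],\qquad D=[\sqrt\eta\,D_1\ \ \sqrt{1-\eta}\,D_2],\qquad D_k\Omega_kD_k^\rT=I_r,\quad k=1,2.
\end{equation}
By (\ref{XZ}), the identity $C\re^{tA}\Theta S^\rT\equiv0$ means that $SX^0$ commutes with the entire observation record. For a single detector, this property decides whether the equivalence in Theorem~\ref{th:main} holds.

\begin{thm}
\label{th:eta}
In the setting of Section~\ref{sec:sys}, suppose $r=1$, the relations (\ref{eta}) hold with $0<\eta<1$, $\rank(SB)=\rank S$, and (C3) is satisfied.
\begin{itemize}
\item[(i)] If $C\re^{tA}\Theta S^\rT\not\equiv0$, then (C1) and (C2) hold. Hence every admissible control which is not affine has $\Xi_\theta(U)=+\infty$ for all $\theta>0$.
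\item[(ii)] If $C\re^{tA}\Theta S^\rT\equiv0$, then every bounded admissible control has $\Xi_\theta(U)<+\infty$ for all sufficiently small $\theta>0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Any $w_1\in\ker\Omega_1$ is completed to a vector of $\ker\Omega\cap\ker D$ by
$$
w_2:=-\sqrt{\eta/(1-\eta)}\ \overline\Omega_2D_2^\rT D_1w_1.
$$
Every real vector is the real part of an element of $\ker\Omega_1=\im\overline\Omega_1$. Thus $\im[\Re P\ \ \Im P]=\im(SB)=\im S$, which is (C1). The real row vector $CA^\ell\Theta S^\rT$ is nonzero and its transpose belongs to $\im S$. It therefore cannot annihilate both $\Re P$ and $\Im P$. Hence $\Gamma\ne0$, which is (C2) for $r=1$.

(ii) In this case, (\ref{split}) has no derivative term for the coefficients of $SX^0$. Thus $V_k=\xi_k(\omega)+R_k$, where the $R_k$ are field operators on $\fF$, and $\xi=(\xi_k)$ is the sum of a Gaussian and a bounded $\ell^2$-valued random vector. By density of cylindrical functions, the domain of $\overline V$ contains all $\psi\in\fH_{\rm fin}$ with $|\xi|\psi\in\fH$. Applying (\ref{number}) on $\fF$ for each fixed $\omega$ gives
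$$
\|Q^j\ups\|^2\leqslant\kappa^{2j}\,\bE(j+|\xi|^2)^{2j}\leqslant(\kappa'j)^{2j}
$$
with a constant $\kappa'$. Hence the moment series for $\Xi_\theta$ converges for small $\theta$.
\end{proof}

In particular, case (i) applies to one inefficient detector whenever $\rank B=n$ and $C\ne0$, in either of the two settings of \cite{VJP20}:
\begin{itemize}
\item the regulator, with $V^\rT V=X^\rT\Pi_1X+U^\rT\Pi_2U$, $\Pi_1\succ0$, $\Pi_2\succ0$ and $\rank E=d$;
\item the filter, with $V^\rT V=(X-U)^\rT\Pi(X-U)$, $\Pi\succ0$ and $E=0$.
\end{itemize}
Indeed, $S$ is injective in both, and the matrix in (C3) equals $\Pi_1(zI_n-A)^{-1}E$ or $-\Pi$, respectively.

For example, let $\Theta=\big[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big]$ and $\Omega_1=\Omega_2=I_2+i\Theta$, and consider the damped cavity with
$$
A=-I_2,\qquad B_1=-\sqrt2\,I_2,\qquad D_1=D_2=E^\rT=[1\ \ 0],\qquad C=\sqrt{2\eta}\,[1\ \ 0]
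$$
and $V^\rT V=X_1^2+X_2^2+U^2$. The zero control has finite QEF for small $\theta$. The feedback $U(t)=-\epsilon\tanh Z(t)$ is bounded and random, and hence is not affine. Its QEF is therefore infinite for every $\theta>0$ and every $\epsilon\ne0$.

\section{APPLICATION TO RISK-SENSITIVE OPTIMAL CONTROL}
\label{sec:opt}

Theorem~\ref{th:main} reduces the minimization of the QEF over all causal controllers to a deterministic problem for the pair $(u_0,u_1)$ in (\ref{aff}).

\begin{thm}
\label{th:opt}
Suppose the conditions of Theorem~\ref{th:main} hold.
\begin{itemize}
\item[(i)] For every $\theta>0$, the infimum of $\Xi_\theta$ over all admissible controls equals its infimum over affine controls. If it is finite, then every optimal control is affine.
\item[(ii)] If also $K^\rT K\succ0$, then there is $\theta_0>0$ such that, for $0<\theta<\theta_0$, the functional $\Xi_\theta$ has exactly one minimizer $U_\theta$ among all admissible controls. This control is linear. It satisfies $\|U_\theta-U_0\|=O(\theta)$ as $\theta\to0+$, where $U_0$ is the affine control minimizing the mean square cost $\bE Q$.
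\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows from Theorem~\ref{th:main}. For (ii), it therefore suffices to work in the Hilbert space of affine controls. Put
$$
\Ups_\theta:=\theta^{-1}\ln\Xi_\theta,\qquad\Ups_0:=\bE Q.
$$
The product of a left inverse of $K$ with $\cG$ is the identity plus a Volterra operator, so that $\cG$ is bounded below. Hence the quadratic functional $\Ups_0$, whose leading term is $\|\cG U\|^2$, is strongly convex. Choose $\varrho>0$ such that $\Ups_0(U)\geqslant\Ups_0(0)+1$ whenever $\|U\|\geqslant\varrho$. By Jensen's inequality, $\Ups_\theta$ satisfies the same lower bound there.

The moments $\langle\ups,Q^j\ups\rangle$ are continuous polynomials in $(u_0,u_1)$. By Lemma~\ref{lem:aff}, for small $\theta$, the moment series for $\Xi_\theta$ converges uniformly on the complex ball $\|U\|\leqslant2\varrho$, and its sum is $1+\theta\Ups_0+O(\theta^2)$. Thus $\Ups_\theta-\Ups_0$ is holomorphic and uniformly $O(\theta)$ in this ball. By the Cauchy inequalities, its first two derivatives are uniformly $O(\theta)$ for $\|U\|\leqslant\varrho$.

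For small $\theta$, the functional $\Ups_\theta$ is therefore continuous and uniformly strongly convex on the real ball $\|U\|\leqslant\varrho$, and $\Ups_\theta(0)<\Ups_0(0)+1$. It has a unique minimizer in this ball, which is an interior point and is the unique global minimizer. Strong convexity and the bound on the first derivative give $\|U_\theta-U_0\|=O(\theta)$.

Finally, the parity operator on $\fH$ preserves $\ups$ and reverses the signs of all field operators. It maps the process $V$ for $(u_0,u_1)$ to the process $-V$ for $(-u_0,u_1)$. These two controls have equal costs, so that uniqueness gives $u_0=0$.
\end{proof}

\section{CONCLUSION}
\label{sec:conc}

For linear quantum plants satisfying (C1)--(C3), we have shown that the finite-horizon QEF is infinite for every admissible measurement-based control which is not affine. The Gaussian closed loops studied by QKL methods are therefore the only candidates for optimality. For a positive definite control weight and small $\theta$, the problem has a unique solution, which is linear. At the same time, the QEF cannot be used to compare saturated or quantized implementations of such controllers.

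Several questions remain open. The proof does not cover perfect detection of all output channels, where $m=2r$ and the operators $c$ vanish. We do not know whether the exponent $\frac23$ is the best possible. Existence of an optimal affine control for large $\theta$, and its realizability by a finite-dimensional controller, have not been established here.

\end{document}
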